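# Maximal Regularity for Products of Finitely Many Resolvents of Angle-Bounded Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $T$ be a product of finitely many resolvents, with fixed parameters, of maximal monotone mappings in a Hilbert space. Assume that $T$ has a fixed point and that the mappings satisfy a weak form of angle-boundedness, as all subdifferentials do. We prove that if $T$ is iterated with errors in $\ell^p$, $1<p<\infty$, then the residuals also belong to $\ell^p$, with a dimension-free estimate. If the errors are summable, then only $O(1/\varepsilon)$ residuals exceed $\varepsilon$. For a single mapping, weak angle-boundedness is also necessary if these estimates are to be uniform over all equivalent inner products and all right-hand sides.

We apply the results to equilibrium problems and convex feasibility problems. We also obtain maximal $L^p$-regularity and a smoothing effect for evolution equations governed by weakly angle-bounded maximal monotone mappings.

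2020 *Mathematics Subject Classification.* 47H05, 47H09, 47H20, 47J25, 90C25.

*Key words and phrases.* Angle-bounded mapping, asymptotic regularity, computational errors, cyclic projections, maximal regularity, proximal point algorithm, resolvent.

## 1. Introduction

Let $X$ be a real Hilbert space and let $A_1,\dots,A_N:X\to2^X$ be maximal monotone mappings. We consider the problem of finding $x\in X$ such that

$$0\in A_ix,\qquad i=1,\dots,N. \tag{1.1}$$

Write $R_A=(I+A)^{-1}$ for the resolvent of $A$, fix positive numbers $\lambda_1,\dots,\lambda_N$, and put

$$T=R_{\lambda_NA_N}\cdots R_{\lambda_1A_1}. \tag{1.2}$$

When (1.1) is solvable, its solutions are the fixed points of $T$. The simplest way of using $T$, allowing for computational errors $e_n$, is the algorithm

$$x_0\in X,\qquad x_{n+1}=T(x_n+e_n),\qquad n=0,1,2,\dots \tag{1.3}$$

Its progress is measured by the *residuals* $x_n-Tx_n$.

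Since the work of Rockafellar [17] and of Brézis and Lions [8], it has been customary to assume that the errors are summable. Sabach [18] followed the step (1.3) by a projection onto two half-spaces, and obtained strong convergence assuming only that $e_n\to0$. His theorem holds for Bregman resolvents in reflexive Banach spaces, but it gives no estimate of the residuals. We ask what the product does by itself: *are the residuals in (1.3) as small as the errors?*

In general they are not. The operator $T$ is averaged (see [10]), so without errors the residuals are $O(n^{-1/2})$. This order is optimal already for $N=1$, as shown by Gu and Yang [13]. Errors in $\ell^p$ with $p>2$ can even make the residuals unbounded (Subsection 7.2). For asymptotic regularity of products without fixed points, see [3, 19].

More is known in two situations.

* *Linear operators.* Blunck [5] proved that a power-bounded linear operator on a Hilbert space turns $\ell^p$ errors into $\ell^p$ residuals, $1<p<\infty$, exactly when $\|T^n-T^{n+1}\|=O(1/n)$. This property is called *maximal regularity*, and its continuous version is de Simon's theorem [12]. Products of orthogonal projections onto subspaces are of this kind (see [1, 11, 16]).
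* *Problems with an objective function.* Brézis [6, Chapter III] proved maximal $L^2$-regularity and a smoothing effect for subdifferential flows. The error-free rate $O(1/n)$ for one proximal mapping is in [8]. For two proximal mappings it follows from the theory of the proximal gradient method [4, Chapter 10].

A general product (1.2) is not linear and comes with no objective function. We show that both can be replaced by a single inequality on triples of points of the graph, which we call *weak angle-boundedness*. It holds for subdifferentials, for $3$-cyclically monotone mappings, for strongly monotone Lipschitz mappings, and for the angle-bounded mappings of Brézis and Browder [7].

Suppose that the $A_i$ satisfy this inequality and that $T$ has a fixed point. Let $d$ be the distance from $x_0$ to the fixed point set. Our main result (Theorem 3.1) states that

$$\Big(\sum_n\|x_n-Tx_n\|^p\Big)^{1/p}\le C_p\Big[d+\Big(\sum_n\|e_n\|^p\Big)^{1/p}\Big],\qquad 1<p<\infty,$$

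and

$$\#\{n:\|x_n-Tx_n\|>\varepsilon\}\le \frac{C}{\varepsilon}\Big(d+\sum_n\|e_n\|\Big).$$

We have not found the second estimate, or the first one for $p\neq2$, in the literature even for a single nonlinear proximal mapping. The error-free rate $O(1/n)$ is a special case of the second estimate.

We also prove a dichotomy for each individual maximal monotone mapping (Theorem 4.1). Take the worst case of the proximal point algorithm over all equivalent inner products and all right-hand sides. If the mapping is weakly angle-bounded, this worst case is $O(1/n)$. Otherwise it reaches, for every $n$, the Gu–Yang bound for the entire class of maximal monotone mappings.

Our results concern Hilbert spaces, which correspond to quadratic Legendre functions in [18], and parameters $\lambda_i$ which do not depend on $n$. We make no claim about other Bregman resolvents or about strong convergence of (1.3).

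Section 2 contains the definitions and some elementary facts. The main result is proved in Section 3 and the dichotomy in Section 4. Sections 5 and 6 treat equilibrium problems and convex feasibility problems. Section 7 deals with evolution equations and with linear examples which mark the limits of the theory.

## 2. Preliminaries

Throughout, $X$ is a real Hilbert space, $F(T)$ is the fixed point set of an operator $T$, and $\#E$ is the cardinality of a set $E$. The three subsections below concern mappings, nonexpansive operators and sequences.

**2.1. Properties of Mappings.** For triples $a=(a_1,a_2,a_3)$ and $b=(b_1,b_2,b_3)$ in $X^3$, with indices taken modulo $3$, define

$$\Omega(a,b)=\sum_{j=1}^3\langle a_j,b_{j+1}-b_{j-1}\rangle,\qquad D(a,b)=\sum_{j=1}^3\langle a_j-a_{j+1},b_j-b_{j+1}\rangle .$$

The bilinear form $\Omega$ is skew-symmetric and $D$ is symmetric. Neither changes when one vector is added to all entries of a triple. Interchanging two indices in both triples preserves $D$ and reverses the sign of $\Omega$. Expanding the definitions gives

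$$\sum_{j=1}^3\langle a_j,b_j-b_{j+1}\rangle=\tfrac12\big(D(a,b)-\Omega(a,b)\big). \tag{2.1}$$

If $a_1+a_2+a_3=0$, then $D(a,a)=3\sum_j\|a_j\|^2$. Hence the Cauchy–Schwarz inequality gives, for all triples,

$$|\Omega(a,b)|\le D(a,a)^{1/2}D(b,b)^{1/2}. \tag{2.2}$$

DEFINITION 2.1. Let $\sigma\ge0$. A monotone mapping $A:X\to2^X$ is *weakly $\sigma$-angle-bounded* if

$$|\Omega(\xi,x)|\le\sigma D(\xi,x)\qquad\text{whenever }\xi_j\in Ax_j,\ j=1,2,3. \tag{2.3}$$

It is *weakly angle-bounded* if this holds for some $\sigma$.

The number $\frac12\Omega(\xi,x)$ is the trapezoidal approximation to the circulation of $A$ around the triangle $x$. Condition (2.3) is preserved when $A$ is multiplied by a positive number or its graph is translated. For linear $A$, placing one vertex at the origin shows that weak angle-boundedness is the usual sector condition
$$|\langle Ax,y\rangle-\langle Ay,x\rangle|\le c\big(\langle Ax,x\rangle+\langle Ay,y\rangle\big).$$

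PROPOSITION 2.1. *A monotone mapping $A$ is weakly $\sigma$-angle-bounded in each of the following cases.*

(i) *$A$ is $3$-cyclically monotone (for instance, the subdifferential of a convex function) and $\sigma=1$.*

(ii) *$A$ is single-valued, $\alpha$-strongly monotone and $L$-Lipschitz, and $\sigma=L/\alpha$.*

(iii) *$A$ is angle-bounded in the sense of [7], that is,*
$$\langle\xi_1-\xi_2,x_2-x_3\rangle\le\theta\langle\xi_1-\xi_3,x_1-x_3\rangle\qquad\text{whenever }\xi_j\in Ax_j,$$
*and $\sigma=(2\theta+1)/3$.*

PROOF. Since two indices may be interchanged, it suffices to bound $\Omega$ from above. In case (i), the left-hand side of (2.1) with $(a,b)=(\xi,x)$ is nonnegative by definition. In case (ii), inequality (2.2) gives $\Omega(\xi,x)\le LD(x,x)\le(L/\alpha)D(\xi,x)$. In case (iii), add the three cyclic shifts of the assumed inequality and use (2.1). The result is $\frac12(3\Omega-D)\le\theta D$. $\square$

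**2.2. A Class of Nonexpansive Operators.** For $T:X\to X$ we write

$$B=I-T,\qquad\delta(x,y)=\|x-y\|^2-\|Tx-Ty\|^2 .$$

Let $\kappa\ge1$. We say that $T\in\mathcal S(\kappa)$ if

$$\|Bx-By\|^2\le\kappa\,\delta(x,y)\qquad\forall x,y\in X, \tag{2.4}$$

and, with $B$ applied to each entry of a triple,

$$|\Omega(Bx,x)|\le\kappa\sum_{j=1}^3\delta(x_j,x_{j+1})\qquad\forall x\in X^3. \tag{2.5}$$

Such an operator is nonexpansive by (2.4). If $T\in\mathcal S(\kappa)$ and $b\in X$, then the operator $T+b:x\mapsto Tx+b$ also belongs to $\mathcal S(\kappa)$.

Given any finite or infinite sequence $\{z_n\}$ in $X$, its *defects*, *residuals* and *increments* with respect to $T$ are

$$a_n=z_{n+1}-Tz_n,\qquad r_n=z_n-Tz_n,\qquad v_n=z_{n+1}-z_n=a_n-r_n. \tag{2.6}$$

Let $u\in F(T)$, $1<p<\infty$ and $K>0$. We say that $(T,u)$ has *property* $(\mathrm M_p)$ *with constant* $K$ if every finite sequence $z_0=u,z_1,\dots,z_m$ satisfies

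$$\sum_{n=1}^m\|r_n\|^p\le K^p\sum_{n=0}^{m-1}\|a_n\|^p. \tag{2.7}$$

**2.3. Properties of Sequences.** We denote the inner product and norm of $\ell^2(\mathbb Z;X)$ by $(\cdot,\cdot)$ and $\|\cdot\|_2$. The Fourier transform $\widehat w(\theta)=\sum_nw_n\exp(-\mathrm in\theta)$ takes values in the complexification of $X$. Integrals in $\theta$ are over $[-\pi,\pi]$ with respect to $d\theta/2\pi$, so that $\int\|\widehat w\|^2=\|w\|_2^2$.

Put $s=|\sin(\theta/2)|$. For a positive integer $h$, define

$$(\Delta_hw)_n=w_{n+h}-w_n,\qquad (M_hw)_n=\frac1{2h}\sum_{j=-h}^{h-1}w_{n+j},$$

and the seminorm

$$[w]_h=\Big(\int\min\{1,hs\}^2\,\|\widehat w\|^2\Big)^{1/2}\le\|w\|_2 .$$

The Fourier multiplier of $M_h$ is $m_h(\theta)=\frac1{2h}\sum_{j=-h}^{h-1}\exp(\mathrm ij\theta)$. Summing the geometric series, and using $|1-\exp(\mathrm ij\theta)|\le2|j|s$, we obtain

$$|m_h|\le\min\{1,(2hs)^{-1}\},\qquad|1-m_h|\le hs. \tag{2.8}$$

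If $w$ equals a vector $b$ on a finite interval of integers and vanishes elsewhere, then $\|\widehat w\|\le\|b\|/s$. Since $s\ge|\theta|/\pi$, it follows that

$$[w]_h^2\le\|b\|^2\int_0^1\min\{t^{-2},h^2\}\,dt\le2h\|b\|^2. \tag{2.9}$$

This bound does not depend on the length of the interval.

## 3. Products of Resolvents

Our main result is the following.

THEOREM 3.1. *Let $A_1,\dots,A_N:X\to2^X$ be maximal monotone and weakly $\sigma$-angle-bounded. Let $T$ be given by (1.2), assume that $F(T)\neq\emptyset$, and put $\kappa=\max\{N,\sigma\}$. Let $\{x_n\}$ be generated by (1.3) and let $d=\operatorname{dist}(x_0,F(T))$. Then:*

(i) *For every $\varepsilon>0$,*
$$\#\{n\ge0:\|x_n-Tx_n\|>\varepsilon\}\le\frac{42\kappa}{\varepsilon}\Big(d+\sum_{n=0}^\infty\|e_n\|\Big).$$

(ii) *For every $1<p<\infty$ there is a constant $C(p,\kappa)$, depending only on $p$ and $\kappa$, such that*
$$\Big(\sum_{n=0}^\infty\|x_n-Tx_n\|^p\Big)^{1/p}\le C(p,\kappa)\Big[d+\Big(\sum_{n=0}^\infty\|e_n\|^p\Big)^{1/p}\Big].$$
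*One may take $C(2,\kappa)=21\kappa$.*

(iii) *If all the errors vanish, then $\|x_n-x_{n+1}\|\le42\kappa d/(n+1)$ for every $n\ge0$.*

The mappings need not have a common zero, and $\{x_n\}$ is not assumed to be bounded.

The proof consists of five lemmata. The first passes from the mappings to their product. The second settles the case $p=2$, the third deals with $p<2$, and the last two deal with $p>2$.

LEMMA 3.1. *The operator $T$ of Theorem 3.1 belongs to $\mathcal S(\kappa)$, whether or not it has a fixed point.*

PROOF. For $x\in X$ put $x^0=x$, $x^i=R_{\lambda_iA_i}x^{i-1}$ and $\xi^i=x^{i-1}-x^i\in\lambda_iA_ix^i$. Define $y^i$ and $\eta^i$ in the same way for $y\in X$. Expanding $\|x^{i-1}-y^{i-1}\|^2$ and summing over $i$, we get

$$\delta(x,y)=\sum_{i=1}^N\Big(\|\xi^i-\eta^i\|^2+2\langle\xi^i-\eta^i,x^i-y^i\rangle\Big). \tag{3.1}$$

All the terms are nonnegative and $Bx=\sum_i\xi^i$. Hence $\|Bx-By\|^2\le N\delta(x,y)$, which gives (2.4).

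Now let $x$ be a triple and use the same notation entry by entry. By (3.1),

$$\sum_{j=1}^3\delta(x_j,x_{j+1})=\sum_{i=1}^N\big(D(\xi^i,\xi^i)+2D(\xi^i,x^i)\big). \tag{3.2}$$

Since $x=x^i+\sum_{k\le i}\xi^k$ and $\Omega(\xi^i,\xi^i)=0$, we have

$$\Omega(Bx,x)=\sum_i\Omega(\xi^i,x^i)+\sum_{k<i}\Omega(\xi^i,\xi^k).$$

By (2.3) and (2.2), the absolute value of the right-hand side is at most
$$\sigma\sum_iD(\xi^i,x^i)+\frac{N-1}2\sum_iD(\xi^i,\xi^i).$$
Comparison with (3.2) proves (2.5). $\square$

REMARK 1. Suppose that $Z=\bigcap_iA_i^{-1}(0)\ne\emptyset$. Taking $y\in Z$ and $x\in F(T)$ in (3.1) gives $\xi^i=0$ for every $i$. This recovers the well-known equality $F(T)=Z$.

In the next lemma we compare a sequence with its own shifts, and estimate the circulation of $B$ along it by filling it with dyadic triangles. The shifts play the role of the half-order time derivative in Kaplan's treatment of linear parabolic equations [15]. The filling is modelled on the successive removal of partition points in Young's integral [21].

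LEMMA 3.2. *Let $T\in\mathcal S(\kappa)$ and $u\in F(T)$. Let $\{z_n\}_{n\in\mathbb Z}$ satisfy $z_n=u$ for $n\le0$ and have only finitely many nonzero defects. Then, in the notation (2.6),*

$$\|v\|_2\le20\kappa\|a\|_2, \tag{3.3}$$

*and for every $H\in\{1,2,4,\dots\}$,*

$$\|v-M_Hv\|_2^2\le800\kappa^2\,[a]_H\,\|a\|_2. \tag{3.4}$$

*In particular, $(T,u)$ has property $(\mathrm M_2)$ with constant $21\kappa$.*

PROOF. For large $n$ we have $z_{n+1}=Tz_n$, and (2.4) gives
$$\|r_n\|^2\le\kappa\big(\|z_n-u\|^2-\|z_{n+1}-u\|^2\big).$$
Thus $r$, $v$ and all the sequences $\Delta_hz$ are square summable, and every series below converges absolutely. Fix $H$ and put

$$J=\int\min\{1,Hs\}\,\|\widehat a\|\,\|\widehat v\|\le[a]_H\|v\|_2 .$$

*Step 1: shifts.* For $h\ge1$ let

$$E_h=\sum_n\delta(z_{n+h},z_n)+\|\Delta_ha\|_2^2 .$$

Since $Tz_{n+h}-Tz_n=(\Delta_hz)_{n+1}-(\Delta_ha)_n$, the definition of $\delta$ yields

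$$E_h=2\sum_n\big\langle(\Delta_ha)_n,(\Delta_hz)_{n+1}\big\rangle .$$

The Fourier transforms of $\Delta_ha$ and $\Delta_hz$ have norms $2|\sin(h\theta/2)|\,\|\widehat a\|$ and $s^{-1}|\sin(h\theta/2)|\,\|\widehat v\|$, respectively. As $|\sin(h\theta/2)|\le\min\{1,hs\}$, Parseval's identity gives

$$\frac{E_h}h\le4\int\min\{hs,(hs)^{-1}\}\,\|\widehat a\|\,\|\widehat v\| .$$

The sum of $\min\{hs,(hs)^{-1}\}$ over $h=1,2,4,\dots,H$ is at most $\min\{4,2Hs\}$. Therefore

$$E_1\le4J,\qquad\sum_{h=1,2,4,\dots,H}\frac{E_h}h\le16J. \tag{3.5}$$

*Step 2: triangles.* Let

$$G_h=(r,M_hv)=\frac1{2h}\sum_n\langle r_n,z_{n+h}-z_{n-h}\rangle .$$

For the triple $x=(z_{n-h},z_n,z_{n+h})$ we have

$$\Omega(Bx,x)=\langle r_{n-h},z_n-z_{n+h}\rangle+\langle r_n,z_{n+h}-z_{n-h}\rangle+\langle r_{n+h},z_{n-h}-z_n\rangle .$$

Summing over $n$ and shifting the index in the first and third terms, we obtain

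$$\sum_n\big\langle r_n,\,2(z_{n+h}-z_{n-h})-(z_{n+2h}-z_{n-2h})\big\rangle=4h(G_h-G_{2h}).$$

Hence (2.5) gives $4h|G_h-G_{2h}|\le\kappa(2E_h+E_{2h})$, that is,

$$|G_h-G_{2h}|\le\frac\kappa2\Big(\frac{E_h}h+\frac{E_{2h}}{2h}\Big).$$

Summing over the powers of two smaller than $H$ and using (3.5), we get

$$|G_1-G_H|\le16\kappa J. \tag{3.6}$$

*Step 3: conclusion.* We have $(v,v-M_1v)=\frac14\|\Delta_1v\|_2^2$ and $v=a-r$. Consequently,

$$(v,v-M_Hv)=\tfrac14\|\Delta_1v\|_2^2+(a,M_1v-M_Hv)-(G_1-G_H).$$

By (2.4), (3.5) and $\kappa\ge1$, the first term on the right is at most
$$\tfrac12\big(\|\Delta_1a\|_2^2+\|\Delta_1r\|_2^2\big)\le\tfrac12\kappa E_1\le2\kappa J.$$
By (2.8) we have $|m_1-m_H|\le2\min\{1,Hs\}$, so the second term is at most $2J$. Together with (3.6), this proves that

$$(v,v-M_Hv)\le20\kappa J\le20\kappa[a]_H\|v\|_2. \tag{3.7}$$

As $H\to\infty$, we have $\|M_Hv\|_2\to0$ by (2.8) and dominated convergence. Hence (3.7) implies (3.3). Next, $\|M_Hv\|_2\le\|v\|_2$ gives $\|v-M_Hv\|_2^2\le2(v,v-M_Hv)$. Thus (3.4) follows from (3.7) and (3.3).

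Finally, extend a finite sequence $z_0=u,\dots,z_m$ by $z_n=u$ for $n<0$ and $z_{n+1}=Tz_n$ for $n\ge m$. Then $\|r\|_2\le\|a\|_2+\|v\|_2\le21\kappa\|a\|_2$, which gives $(\mathrm M_2)$. $\square$

In the linear theory one passes to $p<2$ by the Calderón–Zygmund decomposition and Marcinkiewicz interpolation (see [20]). That argument needs superposition. We use instead a second sequence which pursues the given one with defects of bounded size, and coincides with it at most indices.

LEMMA 3.3. *Let $T:X\to X$ be nonexpansive and let $u\in F(T)$. Suppose that $(T,u)$ has property $(\mathrm M_q)$ with constant $K$ for some $1<q<\infty$. Then every finite sequence $z_0=u,\dots,z_m$ satisfies*

$$\#\{1\le n\le m:\|r_n\|>\varepsilon\}\le\frac{2K}\varepsilon\sum_{n<m}\|a_n\|\qquad\forall\varepsilon>0. \tag{3.8}$$

*Moreover, for $1<p<q$, property $(\mathrm M_p)$ holds with a constant depending only on $p$, $q$ and $K$.*

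PROOF. Fix $\mu>0$ and let $\Pi$ be the metric projection onto the closed ball of radius $\mu$ about the origin. Define

$$w_0=u,\qquad b_n=\Pi(z_{n+1}-Tw_n),\qquad w_{n+1}=Tw_n+b_n\qquad(0\le n<m),$$

and put $\rho_n=\|z_n-w_n\|$. Then $\rho_0=0$ and $\|b_n\|\le\mu$. Since $\Pi$ is radial and $T$ is nonexpansive,

$$\rho_{n+1}+\|b_n\|=\|z_{n+1}-Tw_n\|\le\rho_n+\|a_n\|. \tag{3.9}$$

Let $W=\{0\le n<m:\rho_{n+1}>0\}$. If $n\in W$, then $\|b_n\|=\mu$. If $n\notin W$, then $r_{n+1}=Bw_{n+1}$. Property $(\mathrm M_q)$, applied to $\{w_n\}$, and Chebyshev's inequality therefore give

$$\#\{n:\|r_n\|>K\mu\}\le\#W+\mu^{-q}\sum_n\|b_n\|^q. \tag{3.10}$$

Each of the two terms on the right is at most $\mu^{-1}\sum_n\|b_n\|$. By (3.9), $\sum_n\|b_n\|\le\sum_n\|a_n\|$. Taking $\mu=\varepsilon/K$ proves (3.8).

For the last assertion we estimate the two terms more carefully. A maximal interval of integers in $W$ starts at an index where $\rho$ vanishes. Summing (3.9) over each such interval, we get

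$$\mu\,\#W\le\sum_{n\in W}\|a_n\|\le\frac\mu2\,\#W+\sum_{\|a_n\|>\mu/2}\|a_n\| .$$

Apart from at most $2\,\#W$ indices we have $\rho_n=\rho_{n+1}=0$, and then $b_n=a_n$ and $\|a_n\|\le\mu$. Thus (3.10) implies

$$\#\{n:\|r_n\|>K\mu\}\le\frac6\mu\sum_{\|a_n\|>\mu/2}\|a_n\|+\mu^{-q}\sum_{\|a_n\|\le\mu}\|a_n\|^q .$$

Multiplying by $p\mu^{p-1}$ and integrating over $\mu>0$, we obtain

$$K^{-p}\sum_n\|r_n\|^p\le p\Big(\frac{6\cdot2^{p-1}}{p-1}+\frac1{q-p}\Big)\sum_n\|a_n\|^p. \qquad\square$$

For $p>2$ we prove a level set inequality by local comparison with an error-free orbit. This follows the general strategy of Caffarelli and Peral [9]. The required smallness comes from (3.4) and (2.9).

LEMMA 3.4. *Let $T\in\mathcal S(\kappa)$, $\mu>0$ and $0<\beta<1$. Let $z_0,\dots,z_L$ be any finite sequence with*
$$\|r_0\|\le\mu\qquad\text{and}\qquad\sum_{n<L}\|a_n\|^2\le\beta^2\mu^2L.$$
*Then*
$$\#\{1\le n\le L:\|r_n\|>5\mu\}\le5000\,\kappa^2\beta^{1/2}L .$$

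PROOF. Put $w_n=T^nz_0$. Nonexpansiveness and the Cauchy–Schwarz inequality give

$$\|w_{n+1}-w_n\|\le\mu,\qquad\|z_n-w_n\|\le\sum_{k<L}\|a_k\|\le\beta\mu L\qquad(0\le n\le L). \tag{3.11}$$

If $\beta L<1$, then $\|r_n\|\le\|Bw_n\|+2\|z_n-w_n\|\le3\mu$, and there is nothing to prove.

Otherwise choose a power of two $H$ with $\beta L/2<H\le\beta L$. For $H\le n\le L-H$, it follows from (3.11) that

$$\|(M_Hv)_n\|=\frac{\|z_{n+H}-z_{n-H}\|}{2H}\le\mu+\frac{\beta\mu L}H\le3\mu. \tag{3.12}$$

The operator $\widetilde T=T+r_0$ belongs to $\mathcal S(\kappa)$ and fixes $z_0$. Extend the sequence by $z_n=z_0$ for $n<0$ and $z_{n+1}=\widetilde Tz_n$ for $n\ge L$. Its defects $\widetilde a_n$ with respect to $\widetilde T$ equal $a_n-r_0$ for $0\le n<L$ and vanish otherwise. By the hypotheses and (2.9),

$$\|\widetilde a\|_2\le2\mu L^{1/2},\qquad[\widetilde a]_H\le\beta\mu L^{1/2}+\mu(2H)^{1/2}\le3\mu(\beta L)^{1/2}.$$

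Applying (3.4) to $\widetilde T$, we get

$$\|v-M_Hv\|_2^2\le4800\,\kappa^2\beta^{1/2}\mu^2L. \tag{3.13}$$

Suppose that $H\le n\le L-H$ and $\|r_n\|>5\mu$. Since $r_n=a_n-v_n$, inequality (3.12) shows that $\|a_n\|>\mu$ or $\|(v-M_Hv)_n\|>\mu$. The first alternative holds for at most $\beta^2L$ indices. By (3.13), the second holds for at most $4800\kappa^2\beta^{1/2}L$ indices. At most $2H\le2\beta L$ indices in $\{1,\dots,L\}$ lie outside $[H,L-H]$. Adding the three counts proves the lemma. $\square$

LEMMA 3.5. *Let $T\in\mathcal S(\kappa)$, $u\in F(T)$ and $2<p<\infty$. Then $(T,u)$ has property $(\mathrm M_p)$ with a constant depending only on $p$ and $\kappa$.*

PROOF. Define $\beta\in(0,1)$ by $5000\kappa^2\beta^{1/2}=\frac125^{-p}$. Given $z_0=u,\dots,z_m$, let
$$\Lambda(\mu)=\#\{1\le n\le m:\|r_n\|>\mu\}.$$
Split the set counted by $\Lambda(\mu)$ into maximal intervals $\{k+1,\dots,k+L\}$. For each of them $\|r_k\|\le\mu$, by maximality and because $r_0=0$.

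If $\sum_{n=k}^{k+L-1}\|a_n\|^2\le\beta^2\mu^2L$, then by Lemma 3.4 the interval contains at most $\frac125^{-p}L$ indices with $\|r_n\|>5\mu$. Otherwise, the terms of this sum with $\|a_n\|>\beta\mu/2$ add up to at least $\frac34\beta^2\mu^2L$. Different intervals use disjoint sets of defects, so

$$\Lambda(5\mu)\le\tfrac125^{-p}\Lambda(\mu)+\frac4{3\beta^2\mu^2}\sum_{\|a_n\|>\beta\mu/2}\|a_n\|^2 .$$

Multiplying by $p\mu^{p-1}$ and integrating over $\mu>0$, we obtain

$$5^{-p}\sum_n\|r_n\|^p\le\tfrac125^{-p}\sum_n\|r_n\|^p+\frac p{3(p-2)}\Big(\frac2\beta\Big)^p\sum_n\|a_n\|^p .$$

The sums are finite, so the first term on the right can be absorbed into the left-hand side. $\square$

PROOF OF THEOREM 3.1. By Lemma 3.1, $T\in\mathcal S(\kappa)$. Let $u$ be the point of the closed and convex set $F(T)$ nearest to $x_0$. Put $z_0=u$ and $z_{n+1}=x_n$ for $n\ge0$. Then $\|a_0\|=d$, and

$$\|a_{n+1}\|=\|T(x_n+e_n)-Tx_n\|\le\|e_n\|,\qquad r_{n+1}=x_n-Tx_n .$$

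We apply the lemmata to $z_0,\dots,z_m$ and let $m\to\infty$. Lemma 3.2 and (3.8), with $q=2$ and $K=21\kappa$, give (i). Part (ii) follows from Lemma 3.2 for $p=2$, from Lemma 3.3 for $p<2$, and from Lemma 3.5 for $p>2$.

If the errors vanish, then $\|x_n-Tx_n\|$ is nonincreasing. Hence (i) gives $n+1\le42\kappa d/\varepsilon$ whenever $0<\varepsilon<\|x_n-x_{n+1}\|$. This proves (iii). $\square$

COROLLARY 3.1. *Under the hypotheses of Theorem 3.1, suppose that $\sum_n\|e_n\|^p<\infty$ for some $1<p<\infty$. Then $x_n-Tx_n\to0$, and every weak subsequential limit of $\{x_n\}$ belongs to $F(T)$.*

PROOF. Use Theorem 3.1(ii) and the demiclosedness of $I-T$. $\square$

This covers errors of order $n^{-\gamma}$ for every $\gamma>0$. The next estimate does not require a fixed point.

COROLLARY 3.2. *If $T\in\mathcal S(\kappa)$, then for all $x,y\in X$ and $n\ge0$,*

$$\|T^nx-T^{n+1}x\|\le\frac{42\kappa}{n+1}\|x-y\|+43\kappa\|y-Ty\| .$$

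PROOF. The operator $T+By$ belongs to $\mathcal S(\kappa)$ and fixes $y$. With respect to it, the sequence $y,x,Tx,\dots,T^nx$ has the defects $x-y,-By,\dots,-By$. Its last $n+1$ residuals are $BT^kx-By$, $0\le k\le n$, and each has norm at least $\|BT^nx\|-\|By\|$. By Lemma 3.2 and (3.8),
$$(n+1)\big(\|BT^nx\|-\|By\|\big)\le42\kappa\big(\|x-y\|+n\|By\|\big).\qquad\square$$

## 4. Necessity of Weak Angle-Boundedness

One advantage of Bregman resolvents, pointed out in [18, Section 6.1], is that the Legendre function can be adapted to the problem. The constants in Theorem 3.1 are the same for all quadratic choices. We now show that this characterizes weak angle-boundedness.

Let $\mathcal Q$ be the set of bounded self-adjoint linear operators $Q$ on $X$ such that $Q\ge cI$ for some $c>0$. For $Q\in\mathcal Q$ put $\|x\|_Q=\langle Qx,x\rangle^{1/2}$. Let $A$ be maximal monotone. The proximal point algorithm for the inclusion $\eta\in Ax$, with the Legendre function $\frac12\|\cdot\|_Q^2$, iterates the operator

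$$T_{Q,\eta}=(Q+A-\eta)^{-1}\circ Q .$$

This is the resolvent of $Q^{-1}(A-\eta)$, which is maximal monotone in $(X,\|\cdot\|_Q)$. Define

$$c_n(A)=\sup\left\{\frac{\|T_{Q,\eta}^nx-T_{Q,\eta}^{n+1}x\|_Q}{\|x-y\|_Q}:\ Q\in\mathcal Q,\ \eta\in Ay,\ x\ne y\right\}.$$

THEOREM 4.1. *Let $A:X\to2^X$ be maximal monotone.*

(i) *If $A$ is weakly $\sigma$-angle-bounded, then $c_n(A)\le42\max\{1,\sigma\}/(n+1)$ for every $n\geq 0$.*

(ii) *If $A$ is not weakly angle-bounded, then for every $n\ge1$,*
$$c_n(A)\ge\Big(\frac{n^n}{(n+1)^{n+1}}\Big)^{1/2}. \tag{4.1}$$

(iii) *Fix $1<p<\infty$. The estimate of Theorem 3.1(ii) holds for all the operators $T_{Q,\eta}$ with $Q\in\mathcal Q$ and $\eta\in\operatorname{ran}A$, in the respective norms $\|\cdot\|_Q$ and with a common constant, if and only if $A$ is weakly angle-bounded.*

The right-hand side of (4.1) has order $n^{-1/2}$. It is the exact worst-case constant found by Gu and Yang [13] for all maximal monotone mappings in Euclidean spaces of dimension at least two, and it is attained by a planar skew mapping. The proof of (ii) finds approximate copies of that example inside $A$.

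PROOF. (i) The quantities in (2.3) are the same for $A$ in the original inner product as for $Q^{-1}(A-\eta)$ in the inner product $\langle Q\cdot,\cdot\rangle$. Apply Theorem 3.1(iii) with $N=1$.

(ii) Fix $n\geq 1$, and put $t=n^{-1/2}$, $\nu=(1+\mathrm it)^{-1}$ and $\omega=\exp(2\pi\mathrm i/3)$. Let $k$ be a positive integer. After interchanging two indices if necessary, we can find $\xi_j\in Ax_j$, $j=1,2,3$, such that

$$\Omega(\xi,x)>kD(\xi,x). \tag{4.2}$$

The points $x_j$ are not collinear. Indeed, on a line the pairings reduce to those of a monotone subset of $\mathbb R\times\mathbb R$. Such a set is cyclically monotone, which would give $\Omega\le D$. Translating the graph does not change $c_n(A)$, so we may assume that $\sum_jx_j=\sum_j\xi_j=0$.

*Step 1: choice of the inner product.* Identify the plane $P=\operatorname{span}\{x_1,x_2,x_3\}$ with $\mathbb C$ by the real-linear isomorphism $x_j\mapsto\omega^j$. For $L>0$, let $Q_0\in\mathcal Q$ correspond to the norm

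$$\|w+w'\|_0^2=|w|^2+L\|w'\|^2,\qquad w\in P,\ w'\in P^\perp .$$

Write $Q_0^{-1}\xi_j=\zeta_j+\zeta_j'$ with $\zeta_j\in P$ and $\zeta_j'\in P^\perp$. Then $\zeta_j$ does not depend on $L$, and $\|\zeta_j'\|_0\le L^{-1/2}\|\xi_j\|$.

Since $\sum_j\zeta_j=0$, there are $a,b\in\mathbb C$ with $\zeta_j=a\omega^j+b\omega^{-j}$. Direct computation gives

$$\langle\xi_j-\xi_{j+1},x_j-x_{j+1}\rangle=3\big(\operatorname{Re}a+\operatorname{Re}(b\chi_j)\big),\qquad\chi_j=\tfrac13\big(\omega^{-j}-\omega^{-j-1}\big)^2,$$

and
$$D(\xi,x)=9\operatorname{Re}a,\qquad\Omega(\xi,x)=3\sqrt3\operatorname{Im}a.$$
The $\chi_j$ are three equally spaced points on the unit circle, so monotonicity implies $|b|\le2\operatorname{Re}a$. By (4.2), $\operatorname{Im}a>\sqrt3\,k\operatorname{Re}a\ge0$. Hence

$$|\zeta_j-\mathrm i(\operatorname{Im}a)\omega^j|\le3\operatorname{Re}a<\frac{\sqrt3}k\operatorname{Im}a .$$

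Put $Q=t^{-1}(\operatorname{Im}a)Q_0$. If $L$ is large enough, then

$$\|Q^{-1}\xi_j-\mathrm it\omega^j\|_0\le2t/k,\qquad j=1,2,3. \tag{4.3}$$

The norms $\|\cdot\|_Q$ and $\|\cdot\|_0$ are proportional, so we may use the latter to estimate $c_n(A)$.

*Step 2: the resolvent is almost linear on a disc.* Let $R=T_{Q,0}$. The operator $U=2R-I$ is nonexpansive for $\|\cdot\|_0$. Let $V$ be multiplication by $2\nu-1$ on $P$. Since $|2\nu-1|=1$, this is an isometry.

Put $w_j=(1+\mathrm it)\omega^j$. From $R(x_j+Q^{-1}\xi_j)=x_j$ and (4.3) we get $\|Uw_j-Vw_j\|_0\le4t/k$. For a convex combination $w=\sum_j\tau_jw_j$, it follows that

$$\begin{aligned}\|Uw-Vw\|_0^2&=\sum_j\tau_j\big(\|Uw-Vw_j\|_0^2-\|Vw-Vw_j\|_0^2\big)\\&\le\sum_j\tau_j\big((|w-w_j|+4t/k)^2-|w-w_j|^2\big).\end{aligned}$$

The triangle with vertices $w_j$ contains the disc $|w|\le\frac12$. Thus there are numbers $\varepsilon_k\to0$, depending only on $t$ and $k$, such that

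$$\|Rw-\nu w\|_0\le\varepsilon_k\qquad\text{for }w\in P,\ |w|\le\tfrac12 .$$

*Step 3: a slow orbit.* Let $y=R0$ and $\eta=-Qy$. Then $\eta\in Ay$ and $\|y\|_0\le\varepsilon_k$. The operator $S=T_{Q,\eta}$ satisfies $Sw=R(w-y)$, so $\|Sw-\nu w\|_0\le2\varepsilon_k$ on the disc.

Take $x=\frac12\in P$. Since $S$ is nonexpansive and $|\nu|\le1$, induction gives $\|S^mx-\nu^mx\|_0\le2m\varepsilon_k$ for all $m$. Therefore, for large $k$,

$$c_n(A)\ge\frac{\frac12|1-\nu||\nu|^n-(4n+2)\varepsilon_k}{\frac12+\varepsilon_k}.$$

Letting $k\to\infty$, we obtain $c_n(A)\ge t(1+t^2)^{-(n+1)/2}$, which is (4.1).

(iii) Sufficiency follows as in (i). Conversely, suppose that the estimate holds with a constant $C$. Let $\eta\in Ay$ and $T=T_{Q,\eta}$, and let $z_0=y,z_1,\dots,z_m$ be a finite sequence, continued by $z_{n+1}=Tz_n$ for $n\ge m$. The points $x_n=Tz_n$ satisfy (1.3) with $x_0=y$ and $e_n=a_n$. Moreover,
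$$\|r_{n+1}\|_Q\le\|x_n-Tx_n\|_Q+2\|a_n\|_Q.$$
Hence $(T,y)$ has property $(\mathrm M_p)$ with constant $C+2$. As in the proof of Theorem 3.1(iii), inequality (3.8) now gives $c_n(A)\le2(C+2)/(n+1)$. This is incompatible with (4.1) for large $n$, so $A$ is weakly angle-bounded. $\square$

## 5. Equilibrium Problems

Let $K\subset X$ be nonempty, closed and convex. We consider bifunctions $g:K\times K\to\mathbb R$ which satisfy the usual conditions, for all $x,y,z\in K$:

* (C1) $g(x,x)=0$;
* (C2) $g(x,y)+g(y,x)\le0$;
* (C3) $\limsup_{t\downarrow0}g(tz+(1-t)x,y)\le g(x,y)$;
* (C4) $g(x,\cdot)$ is convex and lower semicontinuous.

Let $EP(g)$ be the set of $x\in K$ such that $g(x,y)\ge0$ for all $y\in K$. The resolvent $\operatorname{Res}_g(x)$ is the point $z\in K$ such that $g(z,y)+\langle z-x,y-z\rangle\ge0$ for all $y\in K$. Define

$$A_gx=\{\xi\in X:g(x,y)\ge\langle\xi,y-x\rangle\ \ \forall y\in K\}\quad(x\in K),\qquad A_gx=\emptyset\quad(x\notin K).$$

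PROPOSITION 5.1 (cf. [18, Proposition 4.2], with $f=\frac12\|\cdot\|^2$). *Under (C1)–(C4), the mapping $A_g$ is maximal monotone, $A_g^{-1}(0)=EP(g)$ and $\operatorname{Res}_g=R_{A_g}$.*

We add a three-point condition with a constant $\theta\ge0$:

* (C5) for every triple $x\in K^3$,
$$\sum_{j=1}^3g(x_j,x_{j+1})\le-\theta\sum_{j=1}^3\big(g(x_j,x_{j+1})+g(x_{j+1},x_j)\big).$$

For example, let $g(x,y)=\langle Gx,y-x\rangle+\varphi(y)-\varphi(x)$, where $G$ is single-valued and weakly angle-bounded. Then (C5) holds for some $\theta$, by (2.1).

THEOREM 5.1. *Let $g_i:K_i\times K_i\to\mathbb R$, $i=1,\dots,N$, satisfy (C1)–(C5) on nonempty, closed and convex sets $K_i\subset X$, and assume that $E=\bigcap_iEP(g_i)\neq\emptyset$. Let $\lambda_i>0$ and*
$$T=\operatorname{Res}_{\lambda_Ng_N}\cdots\operatorname{Res}_{\lambda_1g_1}.$$
*Then all the conclusions of Theorem 3.1 hold for (1.3), with $F(T)=E$ and $\kappa=\max\{N,1+2\theta\}$.*

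PROOF. Let $g=g_i$ and $\xi_j\in A_gx_j$. Then $\langle\xi_j,x_l-x_j\rangle\le g(x_j,x_l)$ for all $j,l$. Using this on both sides of (C5), and then (2.1), we get
$$\tfrac12\big(\Omega(\xi,x)-D(\xi,x)\big)\le\theta D(\xi,x).$$
Hence $A_g$ is weakly $(1+2\theta)$-angle-bounded. Since $A_{\lambda g}=\lambda A_g$, the result follows from Proposition 5.1, Theorem 3.1 and Remark 1. $\square$

## 6. Convex Feasibility Problems

The metric projection $P_K$ is the resolvent of the subdifferential of the indicator function of $K$. Thus Theorem 3.1 applies to cyclic projections with no regularity assumption on the sets.

THEOREM 6.1. *Let $K_1,\dots,K_N\subset X$ be nonempty, closed and convex, and let $T=P_{K_N}\cdots P_{K_1}$.*

(i) *If $F(T)\ne\emptyset$, then all the conclusions of Theorem 3.1 hold with $\kappa=N$.*

(ii) *If $K=\bigcap_iK_i\ne\emptyset$, $x_n=T^nx_0$ and $d=\operatorname{dist}(x_0,K)$, then*
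$$\|x_n-x_{n+1}\|\le\frac{42Nd}{n+1},\qquad\max_i\operatorname{dist}(x_n,K_i)\le\frac{10Nd}{\sqrt{n+1}}.$$

(iii) *For every $N\ge2$ and all sufficiently large $n$, there are $N$ linear subspaces of $\mathbb R^4$ and a starting point with $d=1$ such that $\|x_n-x_{n+1}\|\ge N/(9n)$.*

Part (iii) shows that the dependence on $N$ in Theorem 3.1(i) and (iii) has the right order. For linear subspaces, the orders in $n$ in part (ii) are known, even with $o$ in place of $O$ (see [1, 16]).

PROOF. Part (i) follows from Proposition 2.1(i) and Theorem 3.1. Together with Remark 1, it gives the first inequality in (ii).

Let $u=P_Kx_0$, and let $\xi^1,\dots,\xi^N$ be the displacements in the cycle starting at $x_n$. By (3.1),

$$\operatorname{dist}(x_n,K_i)^2\le N\sum_l\|\xi^l\|^2\le N\big(\|x_n-u\|^2-\|x_{n+1}-u\|^2\big)\le2Nd\,\|x_n-x_{n+1}\| .$$

This gives the second inequality in (ii).

For (iii), identify $\mathbb R^4$ with $\mathbb C^2$ and put $\omega=\exp(2\pi\mathrm i/N)$. For $t>0$, let $K_l$ be the complex line spanned by the unit vector $w_l=(1+t^2)^{-1/2}(1,t\omega^l)$. These lines meet only at the origin, and

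$$Tw_N=\nu w_N,\qquad\nu=\Big(\frac{1+t^2\bar\omega}{1+t^2}\Big)^N .$$

Take $x_0=w_N$ and $t^2=\big(2nN\sin^2(\pi/N)\big)^{-1}$. Since $\log\nu=Nt^2(\bar\omega-1)+O(t^4)$, we have, as $n\to\infty$,

$$n\|x_n-x_{n+1}\|=n|1-\nu||\nu|^n\longrightarrow\frac{\exp(-1)}{\sin(\pi/N)}>\frac N9 .\qquad\square$$

## 7. Particular Cases

**7.1. One Mapping: Evolution Equations.** The constants in Theorem 3.1 do not depend on the parameters $\lambda_i$, so we can pass to continuous time. Let $A$ be maximal monotone and consider

$$u'(t)+Au(t)\ni b(t)\quad(0<t<\tau),\qquad u(0)=u_0. \tag{7.1}$$

We use the following classical facts (see [2, Section 4.1] and [6, Chapters III and IV]). For $u_0\in\overline{\operatorname{dom}A}$ and $b\in L^1(0,\tau;X)$, problem (7.1) has a unique mild solution $u$. It is the uniform limit, as $h=\tau/m\to0$, of the piecewise affine interpolants $u_h$ of

$$x_0=u_0,\qquad x_{n+1}=R_{hA}\Big(x_n+\int_{nh}^{(n+1)h}b(t)\,dt\Big). \tag{7.2}$$

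If $u$ is absolutely continuous, then it satisfies (7.1) almost everywhere. For $b=0$, the solution is $S(t)u_0=\lim_nR_{(t/n)A}^nu_0$.

THEOREM 7.1. *Let $A:X\to2^X$ be maximal monotone and weakly $\sigma$-angle-bounded, and put $\kappa=\max\{1,\sigma\}$.*

(i) *Let $1<p<\infty$, $b\in L^p(0,\tau;X)$, $u_0\in\operatorname{dom}A$ and $\xi\in Au_0$. Then the mild solution of (7.1) belongs to $W^{1,p}(0,\tau;X)$, satisfies (7.1) almost everywhere, and*
$$\|u'\|_{L^p(0,\tau;X)}\le\big(C(p,\kappa)+1\big)\|b-\xi\|_{L^p(0,\tau;X)}.$$

(ii) *Let $u_0\in\overline{\operatorname{dom}A}$ and $t>0$. Then $S(t)u_0\in\operatorname{dom}A$, and whenever $\eta\in Ay$,*
$$\operatorname{dist}\big(0,AS(t)u_0\big)\le\frac{42\kappa}t\|u_0-y\|+43\kappa\|\eta\| .$$

For subdifferentials, part (ii) and the case $p=2$ of part (i) are due to Brézis [6], with better constants. For linear mappings, part (i) follows from de Simon's theorem [12].

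PROOF. (i) The scheme (7.2) is Algorithm (1.3) with $T=R_{h(A-\xi)}$ and $e_n=\int_{nh}^{(n+1)h}(b(t)-\xi)\,dt$ for $n<m$. We put $e_n=0$ for $n\ge m$. Here $d=0$, and Hölder's inequality gives $\sum_n\|e_n\|^p\le h^{p-1}\|b-\xi\|_{L^p}^p$. Since $\|x_{n+1}-x_n\|\le\|x_n-Tx_n\|+\|e_n\|$, Theorem 3.1(ii) yields

$$\|u_h'\|_{L^p}^p=h^{1-p}\sum_{n<m}\|x_{n+1}-x_n\|^p\le\big(C(p,\kappa)+1\big)^p\|b-\xi\|_{L^p}^p .$$

The assertion follows from the uniform convergence of $u_h$ and the reflexivity of $L^p(0,\tau;X)$.

(ii) Let $h=t/n$ and $T=R_{hA}$. Then $\|y-Ty\|\le h\|\eta\|$, and the vector $\xi_n=h^{-1}(T^{n-1}u_0-T^nu_0)$ belongs to $AT^nu_0$. By Lemma 3.1 and Corollary 3.2, $\|\xi_n\|$ is at most the asserted bound. As $n\to\infty$, the points $T^nu_0$ converge strongly to $S(t)u_0$. By maximal monotonicity, every weak subsequential limit of $\{\xi_n\}$ belongs to $AS(t)u_0$, and it satisfies the same bound. $\square$

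**7.2. Linear Mappings.** We close with two examples with $N=1$ and $\lambda_1=1$. If $T$ is linear and $x_0=0$, then (1.3) gives

$$x_m-Tx_m=\sum_{j=1}^m(I-T)T^je_{m-j}.$$

Let $1<p\le\infty$ and let $p'$ be the conjugate exponent. For $p=\infty$ we restrict ourselves to error sequences which tend to zero. As an operator acting on the errors in $\ell^p$, the right-hand side has norm at least

$$\Big(\sum_{j=1}^m\|(I-T^*)T^{*j}w\|^{p'}\Big)^{1/p'}\qquad\text{for every unit vector }w. \tag{7.3}$$

If these numbers are unbounded in $m$ and $w$, the uniform boundedness principle produces an error sequence with unbounded residuals.

(1) *Theorem 3.1(ii) fails for $p=1$ and $p=\infty$.* This is known in the linear theory (see [14]). On $X=\ell^2$, let $A$ be the diagonal operator with entries $(2^k-1)^{-1}$, $k\ge1$. It is the gradient of a convex function, and $T=R_A$ has the entries $1-2^{-k}$. For $w=(1/k)_{k\ge1}$ and $2^{k-1}<j\le2^k$, we have $\|(I-T)T^jw\|\ge2^{-k}/(4k)$. Hence $\sum_j\|(I-T)T^jw\|=\infty$.

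Thus the error-free orbit of $w$ has nonsummable residuals. By (7.3), some errors $e_n\to0$ produce unbounded residuals. In particular, the error condition of [18] is not sufficient once the projection step is removed.

(2) *Corollary 3.1 fails for every $p>2$ without angle-boundedness.* Regard complex $\ell^2$ as a real Hilbert space, and let $A$ be the skew diagonal operator with entries $\mathrm i/k$. Put $\nu_k=(1+\mathrm i/k)^{-1}$. For the $k$-th coordinate vector, the $p'$-th power of (7.3) tends, as $m\to\infty$, to

$$\frac{|1-\nu_k|^{p'}|\nu_k|^{p'}}{1-|\nu_k|^{p'}}\sim\frac2{p'}\,k^{2-p'}\qquad(k\to\infty).$$

This is unbounded when $p>2$. Hence, for each such $p$, some errors in $\ell^p$ produce unbounded residuals.
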